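# LARGE DEVIATIONS FOR STABLE AUTOREGRESSIVE MODELS: THE WORST-CASE GAUSSIAN RATE IS ATTAINABLE FOR EVERY NOISE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the stable $\mathbb R^d$-valued linear autoregressive model of order $p$, we construct a single estimator of the coefficients such that

1) for every i.i.d. noise having a density, with no moment or smoothness condition, it satisfies a large deviations upper bound of speed $n$ whose rate is that of the least favourable Gaussian noise;

2) for every centered nondegenerate Gaussian noise, it satisfies the full large deviations principle, with the best rate available to a consistent estimator.

Hence no larger rate can be guaranteed independently of the noise. For $d=p=1$, the rate in 1) is the one found by Bercu, Gamboa and Rouault for the Yule–Walker estimator of the Gaussian model. The proof rests on an entropy inequality of Brascamp–Lieb type for stationary sequences.

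**Keywords:** Large deviations, Autoregressive models, Heavy tails, Bahadur efficiency, Brascamp–Lieb inequality.

**AMS Subject Classification:** 60F10; 62M10; 62G20; 94A17.

## 1 Introduction

- Consider the stable $\mathbb R^d$-valued model
$$X_j=\theta_1X_{j-1}+\dots+\theta_pX_{j-p}+\epsilon_j .\tag{1}$$
Worms [Wor99] proved a moderate deviations principle for the least squares estimator of $\theta=[\theta_1\cdots\theta_p]$ under sub-Gaussian noise. He offered it in place of a large deviations principle (LDP), then known only for Gaussian noise and $d=p=1$ [BerGamRou97]. Behind both works lies one question: at what exponential rate can $\theta$ be estimated, and how much does that rate owe to the noise being Gaussian or nearly so?

  For least squares it owes everything. If the noise has polynomial tails, two large consecutive innovations can displace the estimate, and no exponential rate remains. We show that the estimation problem itself behaves in the opposite way. For $d=1$ we construct one estimator $\hat\theta_n$ such that, for every stable $\theta$, every i.i.d. noise with a density, and every Borel set $F$ of stable parameters,
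$$\limsup_{n\to\infty}\frac1n\log\mathbb P[\hat\theta_n\in F]\le-\inf_{\theta'\in F}\ \frac12\log\int_0^{2\pi}\Big|\frac{1-\sum_k\theta_ke^{ik\omega}}{1-\sum_k\theta'_ke^{ik\omega}}\Big|^2\frac{d\omega}{2\pi}.\tag{2}$$
Under Gaussian noise of unknown variance, no consistent estimator has a larger rate. Theorem 2 gives the result for all $d$ and $p$. For $d\ge2$ the optimal Gaussian rate depends on the noise covariance, and the universal rate is its infimum over covariances. These results are stated in Section **3** and proved in Sections **5** and **6**.

- The main tool is an inequality for stationary sequences, stated in Section **2** and proved in Section **4**. To each trial parameter $t$, attach the amount of serial dependence, measured by relative entropy, left in the residuals computed with $t$. For stationary sequences with conditional densities, we show that this function of $t$ lies above the corresponding function of some Gaussian autoregression, on compact sets and up to an arbitrarily small error. The estimator is such a Gaussian minorant of the empirical function. At the true parameter, the empirical function exceeds $s$ with probability at most $e^{-ns+o(n)}$ whatever the noise, and this gives (2).

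**Notations:**

∗ $\mathcal S$ is the set of real positive definite $d\times d$ matrices. $M^T$ and $M^*$ are the transpose and the adjoint, $H(\cdot|\cdot)$ is relative entropy, and $L$ is the backward shift. The symbol $\oint$ denotes the mean over the unit circle. The constant $\mathcal C$ may change from line to line.

∗ A polynomial $B$ with real $d\times d$ coefficients is *stable* if $B(0)=I$ and $\det B(z)\ne0$ for $|z|\le1$. In that case $\oint\log|\det B|=0$. For $t=[t_1\cdots t_p]$ put $A_t(z)=I-\sum_kt_kz^k$, and let $\Theta$ be the open set of those $t$ for which $A_t$ is stable.

∗ Stationary sequences are strictly stationary and indexed by $\mathbb Z$; they need not have any moment. All LDP have speed $n$. A rate function has compact level sets, and an upper LDP is the bound for closed sets alone.

**Remark 1:** Let $B$ be stable, with $B^{-1}=\sum\beta_kz^k$, and let $Y$ be stationary. The polynomial $(\sum_{k\le N}\beta_kz^k)B(z)-I$ has at most $\deg B$ nonzero coefficients, and they tend to $0$. Therefore
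$$Y_0=\lim_{N\to\infty}\sum_{k=0}^N\beta_k\,(B(L)Y)_{-k}\quad\text{in probability.}\tag{3}$$
In particular $Y$ and $B(L)Y$ generate the same filtration up to null sets, and $B(L)Y=0$ forces $Y=0$.

## 2 Statement of the results for stationary sequences

### 2.1 Introduction

**a) Entropy of filtered sequences**

For a linear filter of an i.i.d. sequence, the entropy power inequality shows that Gaussian input makes the output least dependent. This underlies minimum entropy deconvolution [Don81]. It does not suffice here, because at the scale of large deviations the data can imitate stationary sequences that are not linear at all.

We use instead the Brascamp–Lieb inequality [BraLie76], in the general form due to Lieb [Lie90]. Its entropic reading is due to Carlen and Cordero-Erausquin [CarCor09], and related Gaussian comparisons in finite dimension appear in [AraCou22]. We also use the convexity of the Gaussian problem along matrix geometric means [And79], [SraVisYil18].

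**b) Redundancy**

Let $\mathcal N_1$ be the class of all laws on $\mathbb R^d$, $\mathcal N_2$ the class of product laws, and $\mathcal N_3=\{\mathcal N(0,I)\}$. For a law $\lambda$, let $\pi_1\lambda=\lambda$, let $\pi_2\lambda$ be the product of its marginals, and let $\pi_3\lambda=\mathcal N(0,I)$. The *redundancy* of type $\kappa\in\{1,2,3\}$ of a stationary sequence $y$ is
$$R_\kappa(y)=H\Big(\mathrm{Law}\big((y_j)_{j<0},y_0\big)\ \Big|\ \mathrm{Law}\big((y_j)_{j<0}\big)\otimes\pi_\kappa\mathrm{Law}(y_0)\Big).\tag{4}$$
Thus $R_1(y)$ is the mutual information between $y_0$ and its past. For $U\in GL_d(\mathbb R)$ put
$$\mathcal M(U,\kappa)=\{U^TMU:\ M\in\mathcal S,\ \mathcal N(0,M^{-1})\in\mathcal N_\kappa\}.$$
A reader interested only in (2) may take $\kappa=1$ and $U=I$ throughout.

**c) Gaussian autoregressions**

A *spectral density* is a continuous function $g$ on the unit circle with Hermitian positive definite values, such that $g(\bar z)=\overline{g(z)}$. For $t\in\Theta$ and $\Gamma\in\mathcal S$ put
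$$\Phi_t(g)=\oint A_tgA_t^*,\qquad K(g|t,\Gamma)=\frac12\Big[\operatorname{tr}\big(\Gamma^{-1}\Phi_t(g)\big)-d+\log\det\Gamma-\oint\log\det g\Big].$$

We identify $\vartheta=(\theta',\Gamma')\in\mathcal G:=\Theta\times\mathcal S$ with the spectral density $A_{\theta'}^{-1}\Gamma'(A_{\theta'}^{-1})^*$ of the Gaussian model having these parameters. The last integral then equals $\log\det\Gamma'$, and
$$\Phi_t(\vartheta)=\Gamma'+(t-\theta')\,C(\vartheta)\,(t-\theta')^T,\tag{5}$$
where $C(\vartheta)>0$ is the stationary covariance of $(X_j,\dots,X_{j-p+1})$ in that model. The number $K(\vartheta|t,\Gamma)\ge0$ is the relative entropy per unit time of the Gaussian model $\vartheta$ with respect to the Gaussian model $(t,\Gamma)$.

Let $\mathcal H=\Theta\times GL_d(\mathbb R)\times\{1,2,3\}$. For $\alpha=(t,U,\kappa)\in\mathcal H$ define
$$I_\alpha(g)=\min_{M\in\mathcal M(U,\kappa)}K(g|t,M^{-1})=\frac12\Big[\psi_\kappa\big(U\Phi_t(g)U^T\big)-\log\det(U^TU)-\oint\log\det g\Big],\tag{6}$$
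where $\psi_1(S)=\log\det S$, $\psi_2(S)=\sum_a\log S_{aa}$ and $\psi_3(S)=\operatorname{tr}S-d$.

### 2.2 Statement of the results

**Theorem 1** *Let $Y$ be a stationary $\mathbb R^d$-valued sequence. For $1\le i\le k$, let $B_i$ be stable, $U_i\in GL_d(\mathbb R)$, $\kappa_i\in\{1,2,3\}$ and $s_i>0$, with $\sum s_i=1$. Assume that each $(B_i(L)Y)_0$ has a density. Then*
$$\sum_is_i\,R_{\kappa_i}\big(U_iB_i(L)Y\big)\ \ge\ c_*:=\frac12\inf_{M_i\in\mathcal M(U_i,\kappa_i)}\Big\{\oint\log\det\Big(\sum_is_iB_i^*M_iB_i\Big)-\sum_is_i\log\det M_i\Big\}.$$

We shall apply this to stationary noises for which (1) may have no stationary solution, so we define residuals without reference to $X$. Fix $\theta\in\Theta$ and put $\chi=\det A_\theta$ and $N_t=A_t\operatorname{adj}A_\theta$, so that $N_tA_\theta=\chi A_t$.

Let $\epsilon$ be a stationary sequence with law $Q$, such that $\epsilon_0$ has a conditional density given $(\epsilon_j)_{j<0}$. A *residual* for $t\in\Theta$ is a sequence $e(t)$, jointly stationary with $\epsilon$, such that
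$$\chi(L)\,e(t)=N_t(L)\,\epsilon.\tag{7}$$
If (1) has a stationary solution $X$, then $e(t)=A_t(L)X$. In general, (3) shows that a residual is unique when it exists, and that $e_0(t)-\epsilon_0$ is a function of $(\epsilon_j)_{j<0}$. In particular $e_0(t)$ has a density. For $\alpha=(t,U,\kappa)$ put $R_Q(\alpha)=R_\kappa(Ue(t))$ if the residual exists, and $R_Q(\alpha)=+\infty$ otherwise.

**Proposition 1** *(Gaussian minorant) For $\theta$ and $Q$ as above, every compact $\mathcal K\subset\mathcal H$ and every $\eta>0$, there is $\vartheta\in\mathcal G$ such that*
$$I_\alpha(\vartheta)\le R_Q(\alpha)+\eta\qquad\text{for all }\alpha\in\mathcal K.$$

## 3 Statement of the results on estimation

### 3.1 Earlier work and preliminary definitions

- **Earlier work.** For Gaussian noise and $d=p=1$, the LDP for the least squares and Yule–Walker estimators is in [BerGamRou97]; see also [Ber01] and [KarLopLop21]. Quadratic functionals of Gaussian vector chains are treated in [ZamSem22]. For non-Gaussian noise, [Wor99] and [BitDjePro14] obtain moderate deviations under tail conditions.

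  Under polynomial moments, [YanShi26] gives bounds for least squares that are polynomial in the inverse failure probability. The robust method of [KanMit25] requires four moments and many independent trajectories.

  At the scale $n^{-1/2}$, Gaussian noise is classically the least favourable. This is the phenomenon of Chernoff and Savage [CheSav58], established for time series in [Hal94]; see also the adaptive estimators of [Kre87]. Theorem 2 is a counterpart for deviations of fixed size. We know of no earlier result of this kind for model (1).

- **The Gaussian rates.** For $\theta,\theta'\in\Theta$ write $A_\theta A_{\theta'}^{-1}=\sum_{j\ge0}c_jz^j$, so that $c_0=I$ and $\Phi_\theta(\theta',\Gamma')=\sum_jc_j\Gamma'c_j^T$. Put
$$J_{\theta,\Gamma}(\theta')=\min_{\Gamma'\in\mathcal S}K(\theta',\Gamma'|\theta,\Gamma)=\frac12\log\det\Big(\Gamma\sum_{j\ge0}c_j^T\Gamma^{-1}c_j\Big),\qquad J_\theta(\theta')=\inf_{\Gamma\in\mathcal S}J_{\theta,\Gamma}(\theta').$$
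Both functions are set to $+\infty$ outside $\Theta$. To second order in $\xi$, $J_{\theta,\Gamma}(\theta+\xi)$ equals $\frac12\operatorname{tr}(\Gamma^{-1}\xi\,C(\theta,\Gamma)\,\xi^T)$, which is the moderate deviations rate of [Wor99].

### 3.2 The estimator

We observe $X_{1-p},\dots,X_n$ and write $e_j(t)=(A_t(L)X)_j$ for $1\le j\le n$. An element $\alpha=(t,U,\kappa)$ of $\mathcal H$ is read as a hypothesis. It is *true* if $t=\theta$ and the law of $U\epsilon_1$ belongs to $\mathcal N_\kappa$. We test it with two kinds of statistics.

- **Empirical redundancy.** Let $[y]_m$ be the cell containing $y\in\mathbb R^d$ when each axis is cut at the points of $2^{-m}\mathbb Z\cap[-m,m]$. Let $P$ be the empirical law of the words
$$\big([Ue_{j-m}(t)]_m,\dots,[Ue_j(t)]_m\big),\qquad m<j\le n.$$
Let $P'$ be the law of the first $m$ letters under $P$, and $\lambda$ that of the last letter. Put
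$$R_{n,m}(\alpha)=H(P\,|\,P'\otimes\pi_\kappa\lambda),$$
where $\pi_3\lambda$ now means the quantized standard Gaussian law. This is a likelihood ratio statistic in the spirit of [Hoe65].

- **Descending blocks.** Cut the first $Nah$ indices, with $N=\lfloor n/(ah)\rfloor$, into $N$ blocks, each made of $h$ consecutive segments of length $a$. A block is *descending* if the maxima of $\|e_j(t)\|$ over its $h$ segments are strictly decreasing. If $N_\downarrow$ blocks are descending, put
$$S_{n,a,h}(t)=\frac1n\big(N_\downarrow\log h!-N\log2\big).$$
This statistic detects the long transients that follow very large innovations.

Let $m_n$ be the largest $m$ for which the number of possible words is at most $\sqrt n$, or $1$ if there is none. Then $m_n\to\infty$. Put
$$\hat R_n(\alpha)=\max_{m,a,h\le m_n}\max\{R_{n,m}(\alpha),\,S_{n,a,h}(t)\}.$$

Fix compact sets $\mathcal H_k\uparrow\mathcal H$ and a dense sequence $(\vartheta^i)$ in $\mathcal G$. Call $\vartheta$ *$k$-admissible* if
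$$I_\alpha(\vartheta)<\hat R_n(\alpha)+1/k\qquad\text{for all }\alpha\in\mathcal H_k.\tag{8}$$
Let $\hat k_n$ be the largest $k\le n$ for which some $\vartheta^i$ is $k$-admissible, and let $\hat\vartheta_n=(\hat\theta_n,\hat\Gamma_n)$ be the first such $\vartheta^i$. If there is no such $k$, put $\hat k_n=0$ and $\hat\vartheta_n=\vartheta^1$. Comparing a loss with an entropy in this way is akin to the minimax constructions of [PuhSpo98].

As a function of $\alpha$ and the data, $\hat R_n$ takes finitely many values, on semialgebraic sets. The data for which (8) fails therefore form the projection of a $\sigma$-compact set, so $\hat\vartheta_n$ is Borel. Its definition uses no information on $\theta$ or on the noise.

### 3.3 Large deviations for the estimator

#### 3.3.1 Arbitrary dimension and order

The initial state has an arbitrary law and is independent of the noise.

**Theorem 2** *Let $\theta\in\Theta$, and let the noise in (1) be i.i.d. with a Lebesgue density.*

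*1. For every $s>0$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big[\tfrac12\log\det\Big(I+\hat\Gamma_n^{-1}(\hat\theta_n-\theta)\,C(\hat\vartheta_n)\,(\hat\theta_n-\theta)^T\Big)\ge s\Big]\le-s.\tag{9}$$
*Consequently, for every Borel set $F$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P[\hat\theta_n\in F]\le-\inf_FJ_\theta.\tag{10}$$

*2. Suppose that $d=1$, or that the density is bounded and $\mathbb E\|\epsilon_1\|^\beta<\infty$ for some $\beta>0$. Then, for every $r>0$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\big[\|\hat\theta_n-\theta\|\ge r\big]<0.$$

*3. If the noise is $\mathcal N(0,\Gamma)$ with $\Gamma\in\mathcal S$, then $(\hat\vartheta_n)$ satisfies the LDP with rate $K(\cdot|\theta,\Gamma)$, and $(\hat\theta_n)$ satisfies the LDP with rate $J_{\theta,\Gamma}$.*

The classical argument of Bahadur [Bah60] shows that these rates are optimal.

**Proposition 2** *Fix the law of the initial state. Let $(T_n)$ be an estimator of the coefficients that is consistent in probability in every Gaussian model of $\mathcal G$. Then, in the Gaussian model $(\theta,\Gamma)$ and for every open set $O$,*
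$$\liminf_{n\to\infty}\frac1n\log\mathbb P[T_n\in O]\ge-\inf_OJ_{\theta,\Gamma}.$$
*In particular, suppose that at $\theta$, for every $\Gamma\in\mathcal S$, $(T_n)$ satisfies the upper bound for closed sets with one lower semicontinuous function $J'$. Then $J'\le J_\theta$.*

**Remark 2:** For $d\ge2$, $J_\theta(\theta')$ may vanish at some $\theta'\ne\theta$, for instance when $p=1$, $\theta=0$ and $\theta'$ is nilpotent. By Proposition 2, this is unavoidable for a rate independent of the noise. It is also exceptional. Since $\det(I+S)\ge1+\operatorname{tr}S$ for $S\ge0$,
$$\frac{\det\Phi_\theta(\theta',\Gamma')}{\det\Gamma'}\ge1+\sum_{j\ge1}\|\Gamma'^{-1/2}c_j\Gamma'^{1/2}\|^2.\tag{11}$$
Each norm is at least the spectral radius of $c_j$, so $J_\theta(\theta')>0$ unless all the $c_j$, $j\ge1$, are nilpotent.

#### 3.3.2 Real-valued models

For $d=1$, $J_{\theta,\Gamma}=J_\theta$ is the function appearing in (2). For $p=1$ it reads
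$$J_\theta(x)=\frac12\log\frac{1+\theta^2-2\theta x}{1-x^2}\qquad(|x|<1),$$
which is the Gaussian Yule–Walker rate of [BerGamRou97]. The next statement shows that this guarantee costs nothing at the scale $n^{-1/2}$.

**Corollary 1** *Let $d=1$ and let $(T_n)$ be any estimator, for instance least squares or an adaptive estimator. There is an estimator $(T_n^*)$ with the following properties, for every $\theta\in\Theta$ and every i.i.d. noise with a density.*

*a) $(T_n^*)$ satisfies the upper LDP with rate $J_\theta$, and the full LDP if the noise is centered Gaussian.*

*b) If $(\sqrt n(T_n-\theta))$ is tight, then $\mathbb P[T_n^*=T_n]\to1$.*

**Remark 3:** The density assumption cannot simply be dropped. If the initial state is $0$ and $\mathbb P[\epsilon_1=0]=e^{-\eta}$, the null sample has probability $e^{-\eta n}$ under every $\theta$, and $\eta$ is arbitrary. We make no claim for singular noises without atoms. The limits in Theorem 2 are taken for a fixed noise law, and the estimator is not proposed as an efficient algorithm.

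## 4 Proof of theorem 1 and proposition 1

### 4.1 Preliminaries

We use three known facts.

- **Lieb's theorem** ([Lie90], Theorem 6.2; see also [BenCarChrTao08], Section 8). Let $T_l:\mathbb R^N\to\mathbb R^{n_l}$ be finitely many linear surjections, let $\sigma_l\in(0,1]$, and let $G$ be a nonnegative quadratic form. The supremum of
$$\int e^{-G(x)}\prod_lf_l(T_lx)^{\sigma_l}\,dx$$
over probability densities $f_l$ equals its supremum over centered Gaussian densities.

- **Geometric means** [And79]. For positive definite $M_0,M_1$, let
$$M_0\#M_1=M_0^{1/2}\big(M_0^{-1/2}M_1M_0^{-1/2}\big)^{1/2}M_0^{1/2}.$$
This mean is symmetric and commutes with congruences, so each $\mathcal M(U,\kappa)$ is closed under it. Moreover $\det(M_0\#M_1)^2=\det M_0\det M_1$, and the block matrix $\begin{pmatrix}M_0&M_0\#M_1\\M_0\#M_1&M_1\end{pmatrix}$ is nonnegative.

  Nonnegativity is preserved when one sum or integral of maps $M\mapsto VMV^*$ is applied to all four blocks. For Hermitian blocks,
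$$\begin{pmatrix}S_0&S\\S&S_1\end{pmatrix}\ge0\quad\Longrightarrow\quad(\det S)^2\le\det S_0\det S_1,\qquad S_{aa}^2\le(S_0)_{aa}(S_1)_{aa}.\tag{12}$$

- **Autoregressive fitting** [Whi63]. For any spectral density $g$, the Yule–Walker equations give $\vartheta=(\theta',\Gamma')\in\mathcal G$ whose Fourier coefficients of order at most $p$ are those of $g$. Hence $\Phi_t(\vartheta)=\Phi_t(g)$ for all $t$. By Jensen's inequality, $\log\det\Gamma'=\log\det\Phi_{\theta'}(g)\ge\oint\log\det g$. Therefore
$$I_\alpha(\vartheta)\le I_\alpha(g)\qquad\text{for all }\alpha\in\mathcal H.\tag{13}$$

### 4.2 A periodic Brascamp–Lieb inequality

Take the data of Theorem 1, and let $r\ge1$ bound the degrees of the $B_i$. Let $\ell>2dr$ be a power of $2$. For $x\in(\mathbb R^d)^\ell$ put $T_{ij}x=(B_i(L)x)_j$, with indices read modulo $\ell$. Let $\mathcal F_i$ be the set of densities $v\mapsto|\det U_i|f(U_iv)$, where $f$ is the density of a law in $\mathcal N_{\kappa_i}$.

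**Lemma 1** *There is a constant $\mathcal C$, independent of $\ell$, such that for all $F_{ij}\in\mathcal F_i$,*
$$\int\prod_{i=1}^k\prod_{j=1}^\ell F_{ij}(T_{ij}x)^{s_i}\,dx\le\mathcal C\,e^{-(\ell-2dr)c_*}.$$

*Proof:*

- Apply Lieb's theorem. A factor with $\kappa_i=2$ counts as $d$ one-dimensional factors, and the factors with $\kappa_i=3$ make up $e^{-G}$, up to a constant. Computing the Gaussian integral, and using $\sum s_i=1$, we bound the left side by $\exp(-\frac12\inf\Psi)$, where
$$\Psi(M)=\log\det\Big(\sum_{i,j}s_iT_{ij}^TM_{ij}T_{ij}\Big)-\sum_{i,j}s_i\log\det M_{ij},\qquad M_{ij}\in\mathcal M(U_i,\kappa_i).$$

- The function $\Psi$ is invariant under the cyclic shift $\tau$ of the index $j$. By (12),
$$\Psi(M\#M')\le\tfrac12\big(\Psi(M)+\Psi(M')\big),$$
the mean being taken term by term. If $M$ is invariant under $\tau^{2h}$, then $M\#\tau^hM$ is invariant under $\tau^h$, and its value of $\Psi$ is not larger. Using this for $h=\ell/2,\ell/4,\dots,1$, we may assume that $M_{ij}=M_i$ for all $j$. The discrete Fourier transform then gives
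$$\Psi=\sum_{z^\ell=1}\log W(z),\qquad W=\det\Big(\sum_is_iB_i^*M_iB_i\Big)\prod_i(\det M_i)^{-s_i}.$$

- We compare this sum with an integral, uniformly in the $M_i$. The function $W$ is a trigonometric polynomial of degree at most $dr$. By concavity of $\log\det$,
$$W\ge\prod_i|\det B_i|^{2s_i}\ge1/\mathcal C.$$
Factoring the polynomial $z^{dr}W(z)$ and using Jensen's formula gives $\max W\le4^{dr}\exp\oint\log W$. The circle splits into at most $2dr$ arcs on which $W$ is monotone. So the total variation of $\log W$ is at most $2dr(\oint\log W+\mathcal C)$. This variation bounds $|\Psi-\ell\oint\log W|$, whence
$$\Psi\ge(\ell-2dr)\oint\log W-\mathcal C\ge2(\ell-2dr)c_*-\mathcal C.\qquad\square$$

### 4.3 Proof of theorem 1

- Put $y^i=U_iB_i(L)Y$ and $R_i=R_{\kappa_i}(y^i)$. We may assume that every $R_i$ is finite. Let $F_i\in\mathcal F_i$ correspond to the law $\pi_{\kappa_i}\mathrm{Law}(y^i_0)$.

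  Condition on $(Y_j)_{j\le0}$, and let $q$ be the conditional law of $(Y_1,\dots,Y_\ell)$. For $x\in(\mathbb R^d)^\ell$, extended by $x_j=Y_j$ for $j\le0$, put
$$w_i(x)=\prod_{j=1}^\ell F_i\big((B_i(L)x)_j\big),\qquad w=\prod_iw_i^{s_i}.$$
Each $w_i$ is a probability density because $B_i(0)=I$, and $\int w\le1$ by Hölder's inequality. By Remark 1, $y^i$ and $Y$ have the same filtration. The chain rule and stationarity thus give $\mathbb E\,H(q|w_i)=\ell R_i$. In particular $q$ almost surely has a density, and
$$\ell\sum_is_iR_i=\mathbb E\int q\log(q/w).\tag{14}$$

- Let $E$ be the set of those $x$ such that $\|x_j\|\le c$ for the first $r$ and the last $r$ indices $j$, and $F_i((B_i(L)x)_j)\le c$ for all $i$ and $1\le j\le r$. Given $\eta>0$, stationarity lets us choose $c$, independently of $\ell$, so that $\mathbb E\,q(E)\ge1-\eta$.

  For $j>r$ we have $(B_i(L)x)_j=T_{ij}x$, and we put $F_{ij}=F_i$. For $j\le r$, let $F_{ij}\in\mathcal F_i$ correspond to $\mathcal N(0,I)$; then $F_{ij}(T_{ij}x)$ is bounded below on $E$. Hence $w\le\mathcal C\prod_{i,j}F_{ij}(T_{ij}x)^{s_i}$ on $E$, with $\mathcal C$ deterministic and independent of $\ell$. By Lemma 1,
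$$\int_Ew\le\min\big\{1,\ \mathcal Ce^{-(\ell-2dr)c_*}\big\}.$$

- The log-sum inequality on $E$ and on its complement, together with $\int w\le1$, gives
$$\int q\log(q/w)\ge-\log2-q(E)\log\int_Ew.$$
So (14) yields
$$\ell\sum_is_iR_i\ge-\log2+(1-\eta)\big((\ell-2dr)c_*-\mathcal C\big).$$
Divide by $\ell$, let $\ell\to\infty$, and then let $\eta\to0$. $\square$

### 4.4 Proof of proposition 1

Let $\mathcal D=\{\alpha\in\mathcal K:R_Q(\alpha)<\infty\}$. We may assume that $\mathcal D$ is not empty.

- **Convex combinations.** Take $\alpha_i=(t^i,U_i,\kappa_i)\in\mathcal D$ for $1\le i\le k$, and positive weights $s_i$ with sum $1$. We claim that
$$\sum_is_iR_Q(\alpha_i)\ge\inf_{\vartheta\in\mathcal G}\sum_is_iI_{\alpha_i}(\vartheta).\tag{15}$$

  The rows of the matrices $A_{t^i}$ generate a submodule of $\mathbb R[z]^d$, which is free of rank $d$. Let $D$ be a matrix whose rows form a basis of it. Then
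$$A_{t^i}=B_iD,\qquad D=\sum_iV_iA_{t^i}$$
for some matrix polynomials $B_i,V_i$. As $D(0)$ is invertible, we may take $D(0)=I$. The relation $\det A_{t^i}=\det B_i\det D$ then shows that $D$ and the $B_i$ are stable.

  The residuals $e(t^i)$ are functions of $\epsilon$ that commute with the shift, so $Y=\sum_iV_i(L)e(t^i)$ is stationary. By (7),
$$\chi(L)B_i(L)Y=(B_iD\operatorname{adj}A_\theta)(L)\,\epsilon=\chi(L)e(t^i).$$
Remark 1 gives $B_i(L)Y=e(t^i)$. Theorem 1 therefore bounds the left side of (15) below by $c_*$. Since $\oint\log|\det D|=0$, we may replace $B_i$ by $A_{t^i}$ in the formula for $c_*$.

  Given $M_i\in\mathcal M(U_i,\kappa_i)$, let $g=(\sum_is_iA_{t^i}^*M_iA_{t^i})^{-1}$. Then $\sum_is_i\operatorname{tr}(M_i\Phi_{t^i}(g))=d$, and so
$$\frac12\Big[-\oint\log\det g-\sum_is_i\log\det M_i\Big]=\sum_is_iK(g|t^i,M_i^{-1})\ge\sum_is_iI_{\alpha_i}(g).$$
Together with (13), this proves (15).

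- **Finite sets.** Let $g_0,g_1$ be the spectral densities of $\vartheta_0,\vartheta_1\in\mathcal G$, and let $g=g_0\#g_1$ pointwise. By (6) and (12), for each of the three types,
$$I_\alpha(g)\le\tfrac12\big(I_\alpha(\vartheta_0)+I_\alpha(\vartheta_1)\big).$$
By (13), a single $\vartheta\in\mathcal G$ satisfies this bound for all $\alpha$. Hence the closure of
$$\{u\in\mathbb R^k:\ \text{for some }\vartheta\in\mathcal G,\ u_i\ge I_{\alpha_i}(\vartheta)\text{ for all }i\}$$
is convex. It is also invariant under addition of nonnegative vectors. If it did not contain $(R_Q(\alpha_i))_i$, a strictly separating hyperplane would provide nonnegative weights that contradict (15), once the zero weights are discarded. So the conclusion holds on every finite subset of $\mathcal D$, with any $\eta>0$.

- **The whole of $\mathcal D$.** Put $u_\vartheta(\alpha)=\exp(2I_\alpha(\vartheta))$ if $\kappa\in\{1,2\}$, and $u_\vartheta(\alpha)=1+2I_\alpha(\vartheta)$ if $\kappa=3$. Define $v(\alpha)\ge1$ from $R_Q(\alpha)$ by the same formulas.

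  By (5) and (6), the nonnegative functions $u_\vartheta$ all lie in one finite-dimensional space of continuous functions on $\mathcal H$. Their restrictions to $\mathcal D$ span a finite-dimensional space of bounded functions. Choose a finite set $F_0\subset\mathcal D$ such that $\max_{F_0}|u|$ is a norm on this space; it is equivalent to $\sup_{\mathcal D}|u|$. Let $Z$ be the closure of $\{u_\vartheta|_{\mathcal D}:\vartheta\in\mathcal G\}$.

  For each finite $F$ with $F_0\subset F\subset\mathcal D$, the set $\{u\in Z:u\le v+\eta\text{ on }F\}$ is compact, and it is nonempty by the previous step. These sets have the finite intersection property, so some $u\in Z$ satisfies $u\le v+\eta$ on $\mathcal D$. Then some $\vartheta$ satisfies $u_\vartheta\le v+2\eta$ on $\mathcal D$, which gives $I_\alpha(\vartheta)\le R_Q(\alpha)+\eta$. $\square$

## 5 Proof of theorem 2, parts 1 and 2

Throughout this section $\theta$ is fixed, and $\nu$ denotes both the law of the noise and its density.

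### 5.1 Level of the tests

**Lemma 2** *If $\alpha$ is true, then for all large $n$ and all $s>0$,*
$$\mathbb P[\hat R_n(\alpha)\ge s]\le\exp\big(-(n-\sqrt n)s+\mathcal C\sqrt n\log n\big).$$

*Proof:* The letters $b_j=[U\epsilon_j]_m$ are i.i.d., with some law $f$. Since $\alpha$ is true,
$$H(P|P'\otimes f)=R_{n,m}(\alpha)+H(\pi_\kappa\lambda|f)\ge R_{n,m}(\alpha).$$
Moreover,
$$e^{(n-m)H(P|P'\otimes f)}=\prod_{j=m+1}^n\frac{P(b_j\,|\,b_{j-m},\dots,b_{j-1})}{f(b_j)}.$$
With a fixed transition kernel in place of $P(\cdot|\cdot)$, this product has mean at most $1$. For $m\le m_n$, the law $P$ takes at most $(n+1)^{\sqrt n}$ values. Summing over them gives
$$\mathbb E\,e^{(n-m)R_{n,m}(\alpha)}\le(n+1)^{\sqrt n}.$$

The blocks of the noise are independent, and by exchangeability each is descending with probability at most $1/h!$. Hence $\mathbb E\,e^{nS_{n,a,h}(\theta)}\le1$. Markov's inequality and a union bound over $m,a,h\le m_n\le\sqrt n$ finish the proof. $\square$

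### 5.2 Lower limit of the test statistics

The *empirical process* of a finite sequence is the stationary law obtained by repeating it periodically and shifting it uniformly at random. The next lemma is deterministic.

**Lemma 3** *For each $n$ in a sequence tending to infinity, take a solution of (1) up to time $n$, with any initial state. Suppose that the empirical processes of the noises converge weakly to a law $Q$ under which $\epsilon_0$ has a conditional density given its past. If $\alpha_n\to\alpha$ in $\mathcal H$, then*
$$\liminf\hat R_n(\alpha_n)\ge R_Q(\alpha).$$

*Proof:* Write $\alpha_n=(t^n,U_n,\kappa)$ and $\alpha=(t,U,\kappa)$. Passing to a subsequence, assume that $\hat R_n(\alpha_n)\to R<\infty$. For $dp<j\le n$ the data satisfy
$$\big(\chi(L)e(t^n)\big)_j=\big(N_{t^n}(L)\epsilon\big)_j.\tag{16}$$

- **Tightness.** We show that the empirical laws of the $e_j(t^n)$ are tight. Those of the $\epsilon_j$ are tight, so this follows at once from (16) if $\chi=1$.

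  Otherwise let $r=\deg\chi\ge1$. The solutions of $\chi(L)v=0$ decay geometrically, and the recursion can also be solved backwards. So there are $a\ge r$ and $\gamma>0$ such that the maxima $\mu_1,\mu_2,\dots$ of $\|v_j\|$ over consecutive segments of length $a$ always satisfy
$$\gamma\mu_i\le\mu_{i+1}\le\mu_i/2.\tag{17}$$

  Fix $\eta>0$. For each fixed $h$, eventually $S_{n,a,h}(t^n)\le R+1$, so
$$\limsup_n\frac{N_\downarrow}N\le\frac{ah(R+1)+\log2}{\log h!}.$$
Choose $h$ so that the right side is below $\eta$.

  Call a block *quiet* if it starts after time $dp$ and if $\|\epsilon_j\|\le c$ on the block and at the $dp$ preceding times. For $c$ large, the proportion of blocks that are not quiet is eventually below $\eta$.

  On a quiet block, let $v$ be the solution of $\chi(L)v=0$ with the same first $r$ values as $e(t^n)$. By (16), $\|e_j(t^n)-v_j\|\le c_1$ on the block, with $c_1$ independent of $n$ and of the block. Suppose that some $\|e_j(t^n)\|$ on the block exceeds $c_2$. Then $\mu_1\ge c_2-c_1$, and (17) gives
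$$\mu_i-\mu_{i+1}\ge\gamma^h(c_2-c_1)/2\qquad(1\le i<h).$$
For $c_2$ large this exceeds $2c_1$, so the block is descending.

  Thus the proportion of indices with $\|e_j(t^n)\|>c_2$ is eventually at most $3\eta$. This proves tightness.

- **Passage to the limit.** Along a further subsequence, the empirical processes of the pairs $(\epsilon_j,e_j(t^n))$ converge. By (16) the limit satisfies (7), so its second component is the residual $e(t)$.

  Since $Ue_0(t)$ has a density, the boundaries of the cells are null sets. For fixed $m$, the empirical laws of the words therefore converge. By lower semicontinuity of relative entropy, $R$ is at least the entropy (4) of $y=Ue(t)$ restricted to the $\sigma$-field generated by $[y_{-m}]_m,\dots,[y_0]_m$. These $\sigma$-fields increase to the one generated by $(y_j)_{j\le0}$. Letting $m\to\infty$ gives $R\ge R_\kappa(Ue(t))$. $\square$

### 5.3 Existence of admissible models

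**Lemma 4** *For every $k$, $\ \lim\frac1n\log\mathbb P[\hat k_n<k]=-\infty$.*

*Proof:* We use the process-level LDP for i.i.d. sequences ([DonVar83]; [DemZei], Section 6.5). The empirical process of $(\epsilon_1,\dots,\epsilon_n)$ satisfies the LDP in the weak topology, with the rate function defined on stationary laws by
$$\mathbf H(Q)=\mathbb E_Q\,H\big(\mathrm{Law}(\epsilon_0\,|\,(\epsilon_j)_{j<0})\,\big|\,\nu\big).$$
As $\nu$ has a density, $\mathbf H(Q)<\infty$ implies that $\epsilon_0$ has a conditional density under $Q$.

Let $\mathcal B_n$ be the set of empirical processes of those noise vectors $(\epsilon_1,\dots,\epsilon_n)$ for which, with some initial state, no $\vartheta^i$ is $k$-admissible. Let $\mathcal Z_N$ be the closure of $\bigcup_{n\ge N}\mathcal B_n$. We claim that $\mathbf H=\infty$ on $\bigcap_N\mathcal Z_N$.

Suppose not. Then there is a sequence of samples as in Lemma 3, with limit $Q$, for which no $\vartheta^i$ is $k$-admissible. By Proposition 1 and the joint continuity of $I_\alpha(\vartheta)$, some $\vartheta^i$ satisfies
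$$I_\alpha(\vartheta^i)\le R_Q(\alpha)+\frac1{2k}\qquad\text{for all }\alpha\in\mathcal H_k.$$
Since $\vartheta^i$ is not $k$-admissible, there are $\alpha_n\in\mathcal H_k$ with $\hat R_n(\alpha_n)\le I_{\alpha_n}(\vartheta^i)-1/k$. Let $\alpha$ be a limit point of $(\alpha_n)$. Lemma 3 gives $R_Q(\alpha)\le I_\alpha(\vartheta^i)-1/k$, a contradiction.

The closed sets $\mathcal Z_N$ decrease and $\mathbf H$ has compact level sets, so $\inf_{\mathcal Z_N}\mathbf H\to\infty$. For $n\ge\max(N,k)$, the event $\{\hat k_n<k\}$ places the empirical process in $\mathcal Z_N$. The upper bound of the LDP finishes the proof. $\square$

### 5.4 Proof of 1)

Let $\alpha$ be true, and take $k>1/s$ with $\alpha\in\mathcal H_k$. By (8),
$$\mathbb P[I_\alpha(\hat\vartheta_n)\ge s]\le\mathbb P[\hat k_n<k]+\mathbb P[\hat R_n(\alpha)\ge s-1/k].$$
Apply Lemmas 2 and 4, and let $k\to\infty$. We obtain
$$\limsup_{n\to\infty}\frac1n\log\mathbb P[I_\alpha(\hat\vartheta_n)\ge s]\le-s\qquad\text{for every true }\alpha\text{ and every }s>0.\tag{18}$$

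The hypothesis $\alpha=(\theta,I,1)$ is always true. For it, (5) and (6) turn (18) into (9). Finally $I_\alpha(\theta',\Gamma')=\min_\Gamma K(\theta',\Gamma'|\theta,\Gamma)\ge J_\theta(\theta')$, which gives (10).

### 5.5 Proof of 2)

- Let $d=1$. Since $|A_{\theta'}|\le2^p$ on the circle, $C(\theta',1)\ge4^{-p}I$. Hence
$$J_\theta(\theta')\ge\tfrac12\log\big(1+4^{-p}\|\theta'-\theta\|^2\big),\tag{19}$$
and (10) gives the result.

- Now let $\nu$ be bounded, with a moment of order $\beta$. For $U\in GL_d(\mathbb R)$, let $f_U$ be the density under which $U\epsilon_1$ has independent standard Cauchy coordinates. Let $\mathbb P_U$ be the law of the model with this noise and the same initial law. For $\delta=\beta/(2d)$ we have $\int(\nu/f_U)^\delta d\nu<\infty$. By Hölder's inequality, every event $E$ determined by the sample satisfies
$$\mathbb P[E]\le e^{\mathcal Cn}\,\mathbb P_U[E]^{\delta/(1+\delta)}.$$
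The hypothesis $(\theta,U,2)$ is true under $\mathbb P_U$. By (18), if $s$ is large enough, then for all large $n$
$$\mathbb P\big[I_{(\theta,U,2)}(\hat\vartheta_n)\ge s\big]\le e^{-n}.\tag{20}$$

  By compactness of the sphere, there are finitely many $U$ such that every unit vector $v$ satisfies $\min_a|(Uv)_a|\ge1$ for one of them. Put $\Phi=\Phi_\theta(\hat\vartheta_n)\ge\hat\Gamma_n$, and let $v$ be a leading unit eigenvector of $\Phi$. For the corresponding $U$, every diagonal entry of $U\Phi U^T$ is at least $\|\Phi\|$. Outside the finitely many events (20), formula (6) thus gives
$$\|\hat\Gamma_n\|^d\le\|\Phi\|^d\le\mathcal C\det\hat\Gamma_n.$$
So the condition number of $\hat\Gamma_n$ is at most $\mathcal C$. By (11), with $\theta'=\hat\theta_n$,
$$I_{(\theta,I,1)}(\hat\vartheta_n)\ge\tfrac12\log\Big(1+\mathcal C^{-1}\sum_{j=1}^p\|c_j\|^2\Big).$$

  The identity $A_{\theta'}=(\sum_jc_jz^j)^{-1}A_\theta$ expresses $\theta'$ as a continuous function of $(c_1,\dots,c_p)$, equal to $\theta$ at the origin. On $\{\|\hat\theta_n-\theta\|\ge r\}$, the last sum is therefore bounded away from $0$. Now (9) and (20) give the result. $\square$

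## 6 Proof of proposition 2, theorem 2 part 3, and corollary 1

- **Proposition 2.** Let $\vartheta=(\theta',\Gamma')\in\mathcal G$ with $\theta'\in O$, and put $K=K(\vartheta|\theta,\Gamma)$. Let $\Lambda_n$ be the log-likelihood ratio of the Gaussian model $\vartheta$ to the Gaussian model $(\theta,\Gamma)$. Under $\mathbb P_\vartheta$ the effect of the initial state decays geometrically, so $\Lambda_n/n\to K$ almost surely by the ergodic theorem. For $\eta>0$,
$$\mathbb P_{\theta,\Gamma}[T_n\in O]\ge e^{-n(K+\eta)}\,\mathbb P_\vartheta\big[T_n\in O,\ \Lambda_n\le n(K+\eta)\big],\tag{21}$$
and the last probability tends to $1$. Optimizing over $\vartheta$ proves the lower bound.

  Comparing it with the assumed upper bound on a closed ball $B$ centered at $\theta'$ gives $\inf_BJ'\le J_{\theta,\Gamma}(\theta')$. Shrink $B$, and then take the infimum over $\Gamma$. $\square$

- **Theorem 2, part 3.** By (5), the continuous function $K(\cdot|\theta,\Gamma)$ vanishes only at $(\theta,\Gamma)$. We check that its level sets are compact.

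  Since $\Phi_\theta(\theta',\Gamma')\ge\Gamma'$, on a level set $\Gamma'$ stays in a compact subset of $\mathcal S$. Then $\sum_j\|c_j\|^2$ is bounded, and so is the $\ell^2$ norm of the Taylor coefficients of $A_{\theta'}^{-1}$. In particular $\theta'$ is bounded. At any limit point $\theta''$, the rational function $A_{\theta''}^{-1}$ has square summable Taylor coefficients, by Fatou's lemma. It thus has no pole in the closed unit disc, and $\theta''\in\Theta$.

  So $K(\cdot|\theta,\Gamma)$ and $J_{\theta,\Gamma}$ are rate functions. For the noise $\mathcal N(0,\Gamma)$, the hypothesis $\alpha=(\theta,\Gamma^{-1/2},3)$ is true and $I_\alpha=K(\cdot|\theta,\Gamma)$. Hence (18) gives the upper LDP for $(\hat\vartheta_n)$. It follows that $\hat\vartheta_n$ is consistent in every Gaussian model, and (21), applied to $\hat\vartheta_n$, gives the lower bound. The LDP for $(\hat\theta_n)$ follows by contraction. $\square$

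- **Corollary 1.** Put $\rho_n=(n^{-1/3}+1/\hat k_n)^{1/4}$. Let $T_n^*=T_n$ if $\|T_n-\hat\theta_n\|\le\rho_n$, and $T_n^*=\hat\theta_n$ otherwise. By Lemma 4, $(T_n^*)$ and $(\hat\theta_n)$ are exponentially equivalent. Since $J_\theta$ has compact level sets when $d=1$, statement a) follows from Theorem 2.

  Let $\alpha=(\theta,1,1)$. By Lemmas 2 and 4, with probability tending to $1$ we have $\hat R_n(\alpha)\le n^{-1/3}$ and $\alpha\in\mathcal H_{\hat k_n}$. Then (8) gives $J_\theta(\hat\theta_n)\le\rho_n^4$. As $\rho_n\to0$ in probability, (19) shows that $\|\hat\theta_n-\theta\|/\rho_n\to0$ in probability. Since $\rho_n\ge n^{-1/12}$, the same holds for $\|T_n-\theta\|/\rho_n$ when $(\sqrt n(T_n-\theta))$ is tight. This proves b). $\square$
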